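# Inferring graphical structures: a short proof by relabeling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Srivastava and Wang showed that $n^{\Theta(1/\log\log n)}$ samples from the hard core model are necessary and sufficient to recover an underlying graph drawn from $\mathcal G(n,d/n)$. We give a short, self-contained proof of their theorem. The lower bound comes from a symmetry: vertices that occur in no sample can be permuted without changing the data. The argument also shows that the error probability tends to $1$, and it gives the optimal constant in the exponent.

## 1 Introduction

### 1.1 Background

The *hard core model* with fugacity $\lambda>0$ on a finite graph $G$ picks an independent set $I$ of $G$ with probability proportional to $\lambda^{|I|}$. It is a basic example of a Markov random field with hard constraints. In the associated *model selection* problem the graph is hidden. An estimator sees independent samples $\boldsymbol I=(I_1,\dots,I_s)$, outputs a graph $\hat G$, and succeeds if $\hat G=G$.

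Here $G$ is drawn from the Erdős–Rényi distribution $\mathcal G(n,d/n)$ with $d>0$ fixed. Probabilities are taken over the graph, the samples and any randomness in the estimator. Srivastava and Wang [5] determined the number of samples needed in this setting.

**Theorem 1.1** ([5], informal)**.** *From $n^{O(1/\log\log n)}$ samples, $G$ can be recovered with probability $1-o(1)$ in time $n^{2+O(1/\log\log n)}$. Conversely, every estimator that errs with probability less than $1/3$ needs $n^{\Omega(1/\log\log n)}$ samples.*

### 1.2 Contributions

We give a simpler proof of Theorem 1.1, which uses nothing beyond Stirling's formula, the union bound and Chebyshev's inequality.

The main simplification is in the lower bound. As in [5], we use the fact that a vertex with many leaves attached is unlikely to occur in any sample. We then permute the labels of such vertices. This changes the graph, leaves the samples fixed, and preserves their joint probability exactly. Hence no likelihoods have to be estimated, and no special forest has to be found in $G$. It suffices that $G$ has some components that are stars, and these are easy to count because components cannot overlap.

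The upper bound is Theorem 3.1 and the lower bound is Theorem 3.2. Each implies the theorem with the same number in [5]. The constants are now explicit and independent of $d$, and the error probability in the lower bound rises from $1/2-o(1)$ to $1-o(1)$. Section 4 discusses earlier work. Appendix A, which is not part of the proof of Theorem 1.1, shows that the constant in Theorem 3.2 cannot be improved.

## 2 Preliminaries

Throughout, $d$ is fixed, $n$ is sufficiently large, and
$$p:=\frac dn,\qquad L:=\frac{\log n}{\log\log n}.$$
Thus $e^{cL}=n^{c/\log\log n}$, which grows faster than $\log n$ for every fixed $c>0$. Since $\log k!=k\log k+O(k)$, for fixed $a>0$ and integers $k=aL+O(1)$ we have
$$k!=n^{a+o(1)}\qquad\text{and}\qquad e^{O(k)}=n^{o(1)}.\tag{1}$$

A *$k$-star*, for $k\ge2$, consists of a center joined to $k$ leaves. It is *isolated* in a graph if it is a connected component of that graph. We need two facts about the hard core model.

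**Observation 2.1.** *Let $I$ be drawn from the hard core model with fugacity $\lambda$ on a fixed graph.*

*(a) If $u\neq v$ are not adjacent, then $\mathbf P[u,v\in I]\ge\lambda^2(1+\lambda)^{-(\deg u+\deg v+2)}$.*

*(b) If $v$ is the center of an isolated $k$-star, then $\mathbf P[v\in I]\le\lambda(1+\lambda)^{-k}$.*

*Proof.* (a) Let $W$ consist of $u$, $v$ and their neighbors, and condition on $I\setminus W$. Each permitted value $A$ of $I\cap W$ then has probability proportional to $\lambda^{|A|}$. The value $\{u,v\}$ is always permitted, and all subsets of $W$ together have weight $(1+\lambda)^{|W|}$.

(b) The restriction of $I$ to the star is either $\{v\}$, of weight $\lambda$, or an arbitrary set of leaves. The sets of leaves have total weight $(1+\lambda)^k$. □

## 3 Inference in the hard core model

### 3.1 Upper bound

We use the algorithm of [1, 5]: *join two vertices in $\hat G$ exactly when no sample contains both.* It runs in time $O(n^2s)$.

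**Theorem 3.1.** *Fix $0<\lambda_-\le\lambda_+$ and let $\lambda\in[\lambda_-,\lambda_+]$. If $s\ge(1+\lambda_+)^{7L}$, then the algorithm returns $G$ with probability at least $1-1/n$.*

Taking $s=\lceil(1+\lambda_+)^{7L}\rceil$ gives the sample size and running time in Theorem 1.1.

*Proof.* Let $D:=\lceil3L\rceil$. By (1), the probability that some vertex has degree at least $D$ is at most
$$n\binom nD p^D\le \frac{n\,d^D}{D!}=n^{-2+o(1)}.$$
Now fix a graph $G$ with all degrees less than $D$. The algorithm errs only if some non-adjacent pair lies in no sample. By Observation 2.1(a), each sample contains a given non-adjacent pair with probability at least $\gamma:=\lambda_-^2(1+\lambda_+)^{-2D}$. Moreover,
$$s\gamma\ge\lambda_-^2(1+\lambda_+)^{L-2}\ge4\log n.$$
The total probability of error is therefore at most $n^{-2+o(1)}+n^2e^{-s\gamma}\le1/n$. □

*Remark 3.1.* The same proof allows each vertex to have its own fugacity in $[\lambda_-,\lambda_+]$. In Observation 2.1(a), the set $\{u,v\}$ then has weight at least $\lambda_-^2$, and the total weight is at most $(1+\lambda_+)^{|W|}$.

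### 3.2 Lower bound

**Theorem 3.2.** *Fix $\lambda>0$ and $0<c<1$. If $s\le(1+\lambda)^{cL}$, then every estimator $\hat G$, deterministic or randomized, satisfies $\mathbf P[\hat G=G]=o(1)$.*

Fix $a$ with $c<a<1$, and set $k:=\lceil aL\rceil$. Let $S$ be the set of pairs $(H,\boldsymbol J)$, consisting of a graph and a sequence of $s$ vertex sets, such that $H$ has $k$ isolated $k$-stars whose centers lie in none of the sets of $\boldsymbol J$.

**Observation 3.3** (Relabeling)**.** *If $(H,\boldsymbol J)\in S$, then $\mathbf P[G=H,\ \boldsymbol I=\boldsymbol J]\le\mathbf P[\boldsymbol I=\boldsymbol J]/k!$.*

*Proof.* Let $\pi$ permute the $k$ centers and fix all other vertices. The joint law of $(G,\boldsymbol I)$ is invariant under relabeling the vertices, and $\pi\boldsymbol J=\boldsymbol J$. Hence
$$\mathbf P[G=\pi H,\ \boldsymbol I=\boldsymbol J]=\mathbf P[G=H,\ \boldsymbol I=\boldsymbol J].$$
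The $k!$ graphs $\pi H$ are distinct, since the leaves attached to $v$ in $H$ are attached to $\pi(v)$ in $\pi H$. So these $k!$ equal probabilities sum to at most $\mathbf P[\boldsymbol I=\boldsymbol J]$. □

The only other ingredient is a supply of stars. We state it, deduce the theorem, and then prove it.

**Lemma 3.4.** *With probability $1-o(1)$, the graph $G$ has at least $k$ isolated $k$-stars.*

*Proof of Theorem 3.2.* Condition on a graph $G$ as in Lemma 3.4, and choose $k$ of its isolated $k$-stars. By Observation 2.1(b), the probability that one of their centers occurs in some sample is at most
$$ks\lambda(1+\lambda)^{-k}\le k\lambda(1+\lambda)^{-(a-c)L}=o(1).$$
Thus $(G,\boldsymbol I)\in S$ with probability $1-o(1)$. Given the samples, $\hat G$ is independent of $G$, so Observation 3.3 yields
$$\mathbf P[\hat G=G]\le o(1)+\sum_{(H,\boldsymbol J)\in S}\frac{\mathbf P[\boldsymbol I=\boldsymbol J]}{k!}\,\mathbf P[\hat G=H\mid\boldsymbol I=\boldsymbol J]\le o(1)+\frac1{k!}=o(1).\qquad\square$$

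*Proof of Lemma 3.4.* Let $X$ be the number of isolated $k$-stars in $G$. A given $k$-star in the complete graph is a component of $G$ with probability $q:=p^k(1-p)^m$, where $m\le(k+1)n$ counts the pairs that meet the star and are not among its edges. By (1),
$$\mu:=\mathbf E[X]=n\binom{n-1}{k}q=\frac{n}{k!}\,e^{O(k)}=n^{1-a+o(1)}.$$
Two distinct stars that share a vertex cannot both be components. Two disjoint stars are both components with probability $q^2(1-p)^{-(k+1)^2}=(1+o(1))q^2$, since the only requirement they share is that the $(k+1)^2$ pairs between them be non-edges. Hence
$$\mathbf E[X^2]\le\mu+(1+o(1))\mu^2,$$
and so $\mathbf{Var}[X]=o(\mu^2)$. By Chebyshev's inequality, $X\ge\mu/2\ge k$ with probability $1-o(1)$. □

This completes the proof of Theorem 1.1.

## 4 Earlier work

### 4.1 Inference on $\mathcal G(n,d/n)$

The lower bound of Srivastava and Wang [5] locates in $G$ a forest with three special vertices, each carrying many leaves. It moves an edge among these vertices, compares the two likelihoods up to a factor $1+o(1)$, and concludes that the maximum *a posteriori* estimator errs with probability at least $1/2-o(1)$. The forest is supplied by a containment lemma for arbitrary forests of growing size. The second moment proof of that lemma accounts for automorphisms and for every subgraph in which two copies may intersect.

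The idea of hiding vertices behind many leaves is theirs. Observation 3.3 takes the place of the forest and of the likelihood comparison. We still compute a variance, but it is the classical one for tree components, going back to Erdős and Rényi [3], and it has no terms from partially overlapping copies. In addition, [5] bounds marginals through the tree recurrence and Weitz's reduction from graphs to trees [6]. Observation 2.1 needs neither.

### 4.2 Bounded degree graphs and graph alignment

Bresler, Gamarnik and Shah [1] analyze the algorithm of section 3.1 on graphs of bounded degree. They prove a version of Observation 2.1(a) by splitting the partition function into four parts. Our upper bound is the argument of [1, 5], with this estimate obtained by a single conditioning. The lower bound in [1] uses Observation 2.1(b) for a specially designed prior, namely a known union of stars with one unknown edge between two centers. It does not address $\mathcal G(n,d/n)$.

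Relabelings that preserve a posterior distribution are a familiar tool in impossibility proofs for graph alignment. See Cullina and Kiyavash [2], and Ganassali, Lelarge and Massoulié [4], who permute small tree components.

## 5 Future Work

The relabeling argument needs only that the model treats vertex labels symmetrically and that some vertices with different neighborhoods look identical in every sample. It may therefore be useful for other sparse random graphs, including the power law graphs mentioned in [5]. Random colorings seem to need another idea, since there no vertex is biased towards a single spin.

## A Sharpness of Theorem 3.2

Together with Theorem 3.2, the following result places the threshold for recovery at $(1+\lambda)^{(1+o(1))L}$ samples. It makes no claim about running time.

**Proposition A.1.** *Fix $\lambda>0$ and $c>1$. If $s\ge(1+\lambda)^{cL}$, then some estimator recovers $G$ with probability $1-o(1)$.*

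*Proof.* Fix $b$ with $1<b<c$, and let $T:=\lceil bL\rceil$. Let $F$ be the output of the algorithm of section 3.1, so that $G\subseteq F$. Call a spanning subgraph $H$ of $F$ *admissible* if, for every edge $uv$ of $F$,
$$uv\in H\iff \deg_H u+\deg_H v\le T.$$
The estimator returns an admissible subgraph if there is one. It suffices to show that $G$ is admissible with probability $1-o(1)$, and that there is never more than one admissible subgraph.

An edge of $G$ with degree sum greater than $T$ meets at least $T-1$ other edges. By (1), the expected number of such edges is at most
$$n^2p\binom{2n}{T-1}p^{T-1}=n^{1-b+o(1)}=o(1).$$
By Observation 2.1(a), the expected number of edges of $F\setminus G$ whose degree sum in $G$ is at most $T$ is bounded by
$$n^2\exp\left(-s\lambda^2(1+\lambda)^{-T-2}\right)=o(1).$$
Hence $G$ is admissible with probability $1-o(1)$.

Now suppose that $H\ne H'$ are both admissible, and put $x_v:=\deg_Hv-\deg_{H'}v$. Then $x_u+x_v<0$ for $uv\in H\setminus H'$, and $x_u+x_v>0$ for $uv\in H'\setminus H$. Therefore
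$$\sum_vx_v^2=\sum_v x_v(\deg_Hv-\deg_{H'}v)=\sum_{uv\in H\setminus H'}(x_u+x_v)-\sum_{uv\in H'\setminus H}(x_u+x_v)<0,$$
which is impossible. □
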